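# The Worst-Case Cost of Common Randomness for Arbitrarily Varying Wiretap Channels with a Codeword-Aware Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes for jammed channels rely on common randomness (CR) that is hidden from the jammer. Logarithmically many bits are known to suffice against a jammer who reads the codeword, and also against a blind jammer accompanied by an eavesdropper. We determine the worst-case requirement when the jammer reads the codeword and an eavesdropper, who knows the CR, is present.

For every finite arbitrarily varying wiretap channel with input alphabet $\mathcal X$ and every $\alpha\in[0,1]$, a CR rate of $\alpha\log|\mathcal X|$ bits per channel use achieves a fraction $\alpha$ of the secrecy capacity. Our main result is that this is best possible. For every $\epsilon>0$ we construct channels, with large alphabets, on which this CR rate achieves at most a fraction $\alpha+\epsilon$. The eavesdropper in these examples has a state-independent erasure channel, and the converse holds under average error and weak secrecy. The examples also show that the max-min formula of Janda, Wiese, Jorswieck and Boche can vanish while the capacity is arbitrarily large, and that regularizing it does not close the gap. In contrast, if there is a best channel to the eavesdropper, their rate without prefixing needs only $O(\log n)$ bits at block length $n$.

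## I. Introduction

A link in a hostile environment may have to withstand eavesdropping and jamming at once. The theory of the first attack begins with Wyner [1] and Csiszár and Körner [2]. The usual protection against the second is to select the code at random, using CR that the jammer does not know. This randomness must be distributed beforehand, so its amount matters.

### A. Arbitrarily Varying Channels (AVCs)

In [3], random codes for the AVC are introduced. In [4], Ahlswede shows by his elimination technique that $n^2$ values of the CR suffice when the jammer does not see the codeword.

### B. AVCs with Side Information

In [5], Langberg combines list decoding with authentication to defeat a bit-flipping jammer who reads the codeword, using $O(\log n)$ shared bits. In [6], Sarwate and Gastpar extend this to finite AVCs. In [7], polynomially many CR values are shown to suffice for classical-quantum channels with such a jammer.

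### C. Arbitrarily Varying Wiretap Channels (AVWCs)

In [8], a multi-letter secrecy capacity formula is derived for a blind jammer. Below capacity and at a fixed error level, the number of CR values need not even grow with $n$ [8, Lemma 8]. In [9], type constrained states are treated with polynomially many CR values. It is also observed there that time sharing can matter, because no single state distribution need be bad for a whole mixture.

### D. AVWCs with Side Information

In [10], Janda, Wiese, Jorswieck and Boche study the AVWC whose jammer knows the codeword non-causally. Assuming a best channel to the eavesdropper, they state a capacity formula with a prefix variable, and a formula without prefixing for the strongly less capable case. Their codes use exponentially many CR values. They point to the reductions available without secrecy and leave the minimal amount undetermined.

### E. Contribution

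We show that exponentially many values are unavoidable in the model of [10], and we find the worst-case exponent. For every channel, $n^2|\mathcal X|^n$ values suffice. For no $\alpha<1$ do $|\mathcal X|^{\alpha n}$ values suffice for all channels. More precisely, the worst-case trade-off between CR rate and secrecy rate is a straight line.

| Reference | Jammer reads codeword | Secrecy | Bits of CR |
|---|---|---|---|
| [4] | no | no | $O(\log n)$ suffice |
| [5]–[7] | yes | no | $O(\log n)$ suffice |
| [8], [9] | no | yes | $O(\log n)$ suffice |
| [10] | yes | yes | $\Theta(n)$ used, no converse |
| This work | yes | yes | $n\log\lvert\mathcal X\rvert+2\log n$ suffice; leading term optimal in the worst case |

*Table I: Amount of CR in related models.*

The converse rests on a jamming strategy that makes the main channel strongly contracting at a prescribed input distribution, in the sense of [11]. We compare it with an erasure channel, an idea found in [12]. The strategy depends on the input distribution, so this comparison does not directly tensorize. The jammer therefore first conditions on a random subset of the codeword. This adapts the pinning method of [13], [14] and the area theorem of [15].

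Section II gives the model, Section III the results, and Section IV their consequences. All proofs are in the appendices.

*Notation:* Information is measured in bits, and $\ln$ is the natural logarithm. We write $[q]=\{1,\dots,q\}$ and $Y_i^n=(Y_i,\dots,Y_n)$. The set of channels from $\mathcal X$ to $\mathcal S$ is $\mathcal P(\mathcal S|\mathcal X)$. A *$t$-observation* of $X^n$ reveals each symbol with probability $t$ and erases it otherwise, independently of everything else.

## II. System Model

Alice sends a uniformly distributed message $J$ to Bob. Alice, Bob and the eavesdropper Eve know a random variable $U$, independent of $J$. The jammer sees the channel input $X^n$ and then selects the states.

**Definition 1 (AVWC).** An AVWC consists of channels $W(y|x,s)$ to Bob and $V(z|x,s)$ to Eve, used memorylessly. All alphabets are finite and $|\mathcal X|\ge2$. For $\theta\in\mathcal P(\mathcal S^n|\mathcal X^n)$, let
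$$W^n_\theta(y^n|x^n)=\sum_{s^n}\theta(s^n|x^n)W^n(y^n|x^n,s^n),$$
and define $V_\theta^n$ likewise. Their outputs are $Y_\theta^n$ and $Z_\theta^n$.

There is a *best channel to the eavesdropper* if, for some $\theta^*\in\mathcal P(\mathcal S|\mathcal X)$, every $V^n_\theta$ is a degraded version of the $n$-fold product of $V_{\theta^*}$. This holds in particular if $V$ does not depend on $s$.

**Definition 2 (CR Assisted Code).** A code consists of a distribution $p_U$ with finite support $\mathcal U_n$ and, for each $u$, a stochastic encoder $E_u(x^n|j)$ and disjoint decoding sets $\mathcal D_{j,u}$, $j\in[J_n]$. Its error and leakage are
$$\hat e=\max_{f}\max_j\sum_{u,x^n}p_U(u)E_u(x^n|j)W^n(\mathcal D_{j,u}^c|x^n,f(x^n)),\qquad \hat\ell=\max_f\max_u I(J;Z_f^n|U=u),$$
where $f$ ranges over all maps $\mathcal X^n\to\mathcal S^n$.

Every $\theta$ is a mixture of such maps, so stochastic jamming does not increase the error.

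**Definition 3 (Secrecy Capacities).** A rate $R$ is achievable if there are codes with $\liminf\frac1n\log J_n\ge R$, $\hat e\to0$ and $\hat\ell\to0$. The supremum of these rates is $C$, the capacity studied in [10]. Under the additional constraint $\limsup\frac1n\log|\mathcal U_n|\le r$, the supremum is $C(r)$.

The capacity $C^{\rm w}(r)\ge C(r)$ is defined by the weaker requirements
$$\max_f\Pr\{\hat J\ne J\}\to0,\qquad \tfrac1n\max_f I(J;Z_f^n|U)\to0,\qquad \limsup\tfrac1nH(U)\le r,$$
where $\hat J$ is Bob's decision.

**Definition 4 (List-Erasure Channel).** Let $q,h\ge2$ be integers, $N=(q+1)h$, and $0<\beta<1$. The input alphabet is $[N]$, and the states are the subsets of $[N]$ of size $2h-1$. Bob receives the set $s\cup\{x\}$. Eve receives $x$ with probability $\beta$ and an erasure otherwise, regardless of $s$.

On this channel the jammer can hand Bob any list of $2h$ symbols that contains the input.

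## III. Main Results

### A. The Worst-Case Trade-Off

**Theorem 1.** *For every AVWC, every achievable rate is achievable with $U$ uniform on $n^2|\mathcal X|^n$ values. Moreover,*
$$C(\alpha\log|\mathcal X|)\ge\alpha C\qquad\text{for all }\alpha\in[0,1].$$

*Proof.* See Appendix B.

**Theorem 2.** *Consider a list-erasure channel with $h>4eq\ln h$ and*
$$\eta:=\frac{2+\ln 2q}{\ln\dfrac{h}{4eq\ln h}}<\beta. \tag{1}$$
*Then*
$$C\ge R_0:=(1-\beta)\log q-\log3, \tag{2}$$
*and for all $r\ge0$,*
$$C^{\rm w}(r)\le\frac{\eta}{(1-\eta)(\beta-\eta)}\Big((1-\beta)\,r+3\sqrt\eta\,\log N\Big). \tag{3}$$

*Proof.* See Appendices C and D.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are a constant $c>0$ and list-erasure channels with arbitrarily large input alphabets such that $C\ge c\log|\mathcal X|$ and*
$$C^{\rm w}(\alpha\log|\mathcal X|)\le(\alpha+\epsilon)\,C\qquad\text{for all }\alpha\in[0,1].$$
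*Consequently, with the infimum taken over all AVWCs with $C>0$,*
$$\inf\frac{C(\alpha\log|\mathcal X|)}{C}=\alpha\qquad\text{for all }\alpha\in[0,1].$$

*Proof.* See Appendix E.

### B. Rates That Need Only Logarithmic CR

The next theorem concerns the expression in [10, Theorem 2]. It follows by joining the method of [5], [6] with soft covering.

**Theorem 4.** *If there is a best channel to the eavesdropper, then every rate below*
$$\max_p\Big(\min_{\theta\in\mathcal P(\mathcal S|\mathcal X)}I(p;W_\theta)-I(p;V_{\theta^*})\Big)$$
*is achievable with $|\mathcal U_n|\le4n^4$.*

*Proof.* See Appendix F.

## IV. Discussion

### A. Relation to the Max-Min Formula

For state-independent $V$, define
$$F_k=\frac1k\sup_{(\Psi,X^k)}\Big(\min_{\theta\in\mathcal P(\mathcal S^k|\mathcal X^k)}I(\Psi;Y^k_\theta)-I(\Psi;Z^k)\Big),$$
where $\Psi$ takes finitely many values. For such channels, [10, Theorem 1] states that $C=F_1$.

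**Corollary 1.** *The channels constructed for Theorem 3 satisfy $F_1=0$ and $F_k\le\epsilon C$ for every $k$.*

*Proof.* See Appendix G.

Thus the converse part of [10, Theorem 1] fails as stated. Step (f) of its proof lets the minimizing $\theta$ depend on the realization of $U$, which the jammer does not know. None of our proofs uses a capacity formula from [10].

### B. Example

Take $q=64$ and $\beta=1/2$. By Theorem 2, $C>1.4$ bits for all large $h$, whereas
$$C^{\rm w}(r)=O\Big(\frac r{\log N}+\frac1{\sqrt{\log N}}\Big).$$
For any fixed number of CR bits per channel use, the secrecy rate therefore tends to zero as $h$ grows.

To see why, note that the jammer can limit Bob to $\log q$ bits per symbol, while an unerased symbol tells Eve everything about that input. Bob is ahead only if the input is concentrated on a small set. If the jammer knows this set, he puts all of it on Bob's list. The set must therefore be hidden, and hiding it costs about $\log N$ bits per channel use.

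### C. Public Noise Can Replace the CR

**Corollary 2.** *For each channel constructed for Theorem 3, there is a stateless channel that gives Bob and Eve the same output, such that the two channels in parallel achieve the secrecy rate $(1-\epsilon)C$ with $O(\log n)$ bits of CR.*

*Proof.* See Appendix G.

With this amount of CR, the two channels separately achieve at most $\epsilon C$ and $0$. In the super-activation of [16], a second channel carries the CR past a blind jammer. Here the jammer reads both inputs, and only the noise of the second channel is hidden from him.

### D. Summary

Against a codeword-aware jammer and an eavesdropper, $\log|\mathcal X|$ bits of CR per channel use always suffice, and no smaller multiple of $\log|\mathcal X|$ does. The lower bound uses growing alphabets. We do not determine the optimal amount for a fixed small alphabet, or whether $C(0)=0<C$ is possible.

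## Appendix A: Soft Covering and Pinning

**Lemma 1** ([9, Lemma 1], with a single state)**.** *Let $V$ be a finite channel and $R'>I(p;V)$. Draw $L=\lceil2^{nR'}\rceil$ words $x^n(l)$ independently from $p^n$. There are $\gamma_1,\gamma_2>0$ such that, for large $n$,*
$$D\Big(\frac1L\sum_lV^n(\cdot|x^n(l))\,\Big\|\,(pV)^n\Big)\le e^{-n\gamma_1}$$
*with probability at least $1-e^{-e^{n\gamma_2}}$.*

We call a family of words satisfying this inequality *covering*. If each message is encoded by a uniform choice from a covering family, then $I(J;Z^n)\le e^{-n\gamma_1}$.

**Lemma 2.** *Let $(B,M,X^n)$ be finite random variables, and let $O^n$ be a $w$-observation of $X^n$, $0<w\le1$. Then*
$$\sum_iI(M;X_i|B)\le\sum_iI(O^n;X_i|B)+\frac{I(M;X^n|B)}w .$$

*Proof.* For $B'=B$ and for $B'=(B,M)$, the chain rule gives $I(X^n;O^n|B')=w\sum_iH(X_i|B',O^{i-1})$. Hence
$$\begin{aligned}
w\sum_iH(X_i|B,O^n)&\le I(X^n;O^n|B)\\
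&\le I(X^n;M|B)+I(X^n;O^n|B,M)\\
&\le I(X^n;M|B)+w\sum_iH(X_i|B,M).
\end{aligned}$$
Rearranging proves the claim. ∎

## Appendix B: Proof of Theorem 1

### A. Reduction of the CR

We apply Ahlswede's sampling argument [4] separately to every input word. Given a code with $\hat e\le1/2$, set
$$a_u(j,x^n,s^n)=E_u(x^n|j)\,W^n(\mathcal D^c_{j,u}|x^n,s^n)\in[0,1],$$
and let $\bar a$ be its mean under $p_U$. The values $f(x^n)$ can be chosen separately, so
$$\hat e=\max_j\sum_{x^n}\max_{s^n}\bar a(j,x^n,s^n).$$

Draw $u_1,\dots,u_K$ independently from $p_U$. Since $\mathbb Ee^{a_U}\le1+(e-1)\bar a\le e^{2\bar a}$, Markov's inequality gives
$$\Pr\Big\{\sum_ka_{u_k}\ge2K\bar a+t\Big\}\le e^{-t}$$
for each triple $(j,x^n,s^n)$. For $t=\ln(2J_n|\mathcal X|^n|\mathcal S|^n)$, some sample avoids all these events. The code that chooses uniformly from this sample has error at most
$$2\hat e+|\mathcal X|^nt/K,$$
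and its leakage is at most $\hat\ell$.

The decoding sets are disjoint and $\hat e\le1/2$, so $J_n\le2|\mathcal Y|^n$ and $t=O(n)$. Taking $K=n^2|\mathcal X|^n$ proves the first assertion.

### B. A Symbol for Padding

We claim that if $C>0$, then there is an $x_0$ for which $V(\cdot|x_0,s)$ does not depend on $s$.

Suppose not. For each $x$, choose states $s_x^+,s_x^-$ that give Eve different output distributions. Choose $g:\mathcal Z\to[-1,1]$ outside finitely many hyperplanes, so that its means $m_x^\pm$ under these distributions differ for every $x$. Label the states so that $m_x^+>m_x^-$.

Take codes of positive rate with $\hat e\to0$. Fix a state sequence, and a value $u$ whose average error under it is at most $\hat e$. Given $U=u$, the best estimate $\hat\jmath(X^n)$ of $J$ from the input then also has error at most $\hat e$. Put $b(x^n)=(-1)^{\hat\jmath(x^n)}$.

For independent uniform signs $\sigma_1,\dots,\sigma_n$, let $f_\sigma$ use the state $s_{x_i}^{\sigma_ib(x^n)}$ at position $i$. Given $X^n=x^n$, the variables $\sigma_ig(Z_i)$ are independent and bounded, with means $b(x^n)(m^+_{x_i}-m^-_{x_i})/2$. The sign of their sum therefore equals $(-1)^J$ with probability tending to one.

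Since $\sigma$ is independent of $J$, Fano's inequality yields $I(J;Z^n|\sigma,U=u)\ge1-o(1)$. Some $f_\sigma$ then violates the secrecy requirement. This proves the claim.

### C. Time Sharing

Assume $C>0$ and $\alpha>0$, since otherwise there is nothing to prove. Use the codes of Part A at length $\lfloor\alpha n\rfloor$, and pad them to length $n$ with $x_0$. Bob ignores the padding. It tells the jammer nothing, and Eve's outputs on it are independent of everything else. Error and leakage are unchanged, while the secrecy rate and the CR rate are multiplied by $\alpha$. ∎

## Appendix C: A Contracting Jamming Strategy

**Lemma 3.** *Let $h>4eq\ln h$, and let $\eta$ be as in (1). For every distribution $p$ on $[N]$ there is a channel $K_p$, whose output is a $2h$-subset containing its input, such that*
$$I(T;Y)\le\eta\,I(T;X)$$
*whenever $T\leftrightarrow X\leftrightarrow Y$ is a Markov chain, $X\sim p$, and $Y\sim K_p(\cdot|X)$.*

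*Proof.* Divergences in this proof are in nats.

*Construction.* Order the symbols by decreasing $p$. Let $\mathcal B_0$ consist of the first $h$ symbols, and divide the rest into consecutive blocks $\mathcal B_1,\dots,\mathcal B_h$ of size $q$. Outside $\mathcal B_0$ we have $p(x)\le1/h$.

Let $\mu$ be the law of $\mathcal B_0\cup\{\xi_1,\dots,\xi_h\}$, where the $\xi_k$ are independent and uniform on $\mathcal B_k$. Define
$$K_p(y|x)=\mu(y)L_x(y),\qquad L_x(y)=\begin{cases}1,&x\in\mathcal B_0,\\ q\,\mathbf 1\{x\in y\},&x\notin\mathcal B_0.\end{cases}$$
In other words, $K_p(\cdot|x)$ is $\mu$ conditioned on the list containing $x$.

For a real vector $a$, write $L_a=\sum_xa(x)L_x=a(\mathcal B_0)+q\sum_ka(\xi_k)$. By independence,
$$\mathbb E_\mu L_a=\sum_xa(x),\qquad \operatorname{Var}_\mu L_a\le q\sum_{x\notin\mathcal B_0}a(x)^2. \tag{4}$$
The ordering gives $q\,p(\xi_k)\ge p(\mathcal B_{k+1})$ for $k<h$. Therefore
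$$L_p\ge1-p(\mathcal B_1)\ge1-q/h\ge1/2. \tag{5}$$

It suffices to show $D(p'K_p\|pK_p)\le\eta D(p'\|p)$ for all $p'\ll p$, and then to average over $p'=P_{X|T}$. Put
$$\tau=\frac1{4q\ln h},\qquad\Lambda=\ln(\tau h)-1>0,\qquad\delta=p'-p,$$
so that $\eta=(2+\ln2q)/\Lambda$. Let $\mathcal A=\{x\notin\mathcal B_0:p'(x)>\tau\}$. On $\mathcal A$ we have $\delta>0$, because $\tau>1/h$. Set
$$\nu=\sum_{x\in\mathcal A}\delta(x)\in[0,1],\qquad\Sigma=\sum_{x\notin\mathcal A\cup\mathcal B_0}\delta(x)^2,\qquad\varphi(v)=v\ln v-v+1\ge0.$$

*Input divergence.* We have $D(p'\|p)=\sum_xp(x)\varphi(p'(x)/p(x))$. A term with $x\in\mathcal A$ is at least $p'(x)\Lambda\ge\delta(x)\Lambda$. For $x\notin\mathcal A\cup\mathcal B_0$, both probabilities are at most $\tau$, so Taylor's theorem bounds the term below by $\delta(x)^2/(2\tau)$. Thus
$$D(p'\|p)\ge\Lambda\nu+2q(\ln h)\Sigma. \tag{6}$$

*Output divergence.* Let $a=\delta\mathbf 1_{\mathcal A^c}$, $v=L_{p'}/L_p$ and $v_1=L_{p+a}/L_p$. Since $0\le p+a\le p'$ and $L_{p'}\le q$, (5) gives $0\le v_1\le v\le2q$. Using $\varphi'=\ln$ and $\varphi(v_1)\le(v_1-1)^2$, we get
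$$\varphi(v)\le(v-v_1)\ln2q+(v_1-1)^2.$$
Hence, by (4) and (5),
$$\begin{aligned}
D(p'K_p\|pK_p)=\mathbb E_\mu[L_p\varphi(v)]&\le\nu\ln2q+2\,\mathbb E_\mu L_a^2\\
&\le\nu\ln2q+2\nu^2+2q\Sigma\\
&\le(2+\ln2q)\nu+2q\Sigma .
\end{aligned}$$
Since $\eta\Lambda=2+\ln2q$ and $\eta\ln h\ge1$, comparison with (6) completes the proof. ∎

## Appendix D: Proof of Theorem 2

### A. Achievability

Assume $R_0>0$ and fix $0<\delta<R_0/2$. Let $J_n=\lfloor2^{n(R_0-2\delta)}\rfloor$ and $L=\lceil2^{n(\beta\log q+\delta)}\rceil$.

*Codebook generation.* The CR consists of independent uniform words $a^n(j,l)\in[q]^n$, for $j\in[J_n]$ and $l\in[L]$, and independent uniform permutations $\pi_1,\dots,\pi_n$ of $[N]$. Alice picks $l$ uniformly and sends $X_i=\pi_i(a_i(j,l))$.

*Decoding.* Bob looks for a unique $j$ such that, for some $l$, $\pi_i(a_i(j,l))\in Y_i$ for all $i$. The transmitted message passes this test.

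*Error analysis.* Fix $j$ and $f$, and condition on $l$, $a^n(j,l)$ and $X^n$. This determines $Y^n$. The $\pi_i$ remain independent, each uniform subject to one prescribed value. Any other word therefore passes the test at each position independently, with probability at most
$$\frac1q+\frac{2h-1}{N-1}\le\frac3q.$$
The error is at most $J_nL(3/q)^n\le2\cdot2^{-n\delta}$.

*Leakage analysis.* By Lemma 1, for large $n$ all $J_n$ families $\{a^n(j,l)\}_l$ are covering for the erasure channel on $[q]$, with probability at least $1/2$. Condition the CR on this event, which at most doubles the error. For every remaining $u$, Eve's output is equivalent to a $\beta$-observation of $a^n(J,l)$. Thus $\hat\ell\to0$, and (2) follows.

### B. Converse

We prove the following inequality, which holds at every block length.

**Lemma 4.** *Under the assumptions of Theorem 2, for all finite random variables $(U,J,X^n)$ there is a $\theta\in\mathcal P(\mathcal S^n|\mathcal X^n)$ with*
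$$I(J;Y_\theta^n|U)-I(J;Z^n|U)\le\frac{\eta}{(1-\eta)(\beta-\eta)}\Big((1-\beta)H(U)+3n\sqrt\eta\log N\Big).$$

For a code with average error $e_n$, Fano's inequality gives $(1-e_n)\log J_n\le1+I(J;Y^n_\theta|U)$. Since $I(J;Z^n|U)=o(n)$, Lemma 4 implies (3). It remains to prove the lemma.

*1) The jamming strategy.* Fix $t\in[0,\beta-\eta]$. The jammer privately generates a $t$-observation $G=G_t$ of $X^n$. Let $p_i$ be the conditional law of $X_i$ given the realized value of $G$. Independently for each $i$, he draws $Y_i\sim K_{p_i}(\cdot|X_i)$ and uses the state $Y_i\setminus\{X_i\}$.

This strategy uses only $X^n$ and its marginal distribution, so it defines some $\theta_t\in\mathcal P(\mathcal S^n|\mathcal X^n)$. Write
$$\Delta(t)=I(J;Y^n|U)-I(J;Z^n|U).$$

*2) A weaker eavesdropper.* Put
$$\gamma=\frac{1-\beta}{1-t},\qquad\lambda=\frac{\eta\gamma}{1-\eta}.$$
Since $(1-\eta)(1-t)\ge1-\beta$, we have $\lambda+\gamma=\gamma/(1-\eta)\le1$ and $\lambda\le\eta$. Using fresh independent randomness at each position, define
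$$\tilde Z_i=\begin{cases}X_i&\text{with probability }\lambda,\\ Y_i&\text{with probability }1-\lambda-\gamma,\\ ?&\text{with probability }\gamma,\end{cases}$$
where the three cases are distinguishable.

Let $A$ be the set of positions that are revealed in $G$ or have $\tilde Z_i\ne{?}$. It is independent of $(U,J,X^n)$ and contains each position independently with probability $1-(1-t)\gamma=\beta$. From $(A,X_A)$ alone one can generate $G$, then the lists $Y_i$ for $i\in A$, and then $\tilde Z^n$. By data processing,
$$I(J;G,\tilde Z^n|U)\le I(J;Z^n|U). \tag{7}$$

*3) Comparison position by position.* Let $T_i=(U,G,Y^{i-1},\tilde Z_{i+1}^n)$. Then
$$\begin{aligned}
\Delta(t)&\overset{(a)}\le I(J;Y^n|U,G)-I(J;\tilde Z^n|U,G)\\
&\overset{(b)}=\sum_i\big(I(J;Y_i|T_i)-I(J;\tilde Z_i|T_i)\big)\\
&\overset{(c)}=\frac\gamma{1-\eta}\sum_i\big(I(J;Y_i|T_i)-\eta I(J;X_i|T_i)\big)\\
&\overset{(d)}\le\frac{\eta\gamma}{1-\eta}\sum_iI(T_i;X_i|G).
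\end{aligned}$$
Step (a) uses (7). Step (b) is the telescoping identity of [2], applied to $I(J;Y^i,\tilde Z_{i+1}^n|U,G)$. Step (c) uses
$$I(J;\tilde Z_i|T_i)=\lambda I(J;X_i|T_i)+(1-\lambda-\gamma)I(J;Y_i|T_i).$$
For (d), note that given $G$, we have $X_i\sim p_i$ and the Markov chain $(J,T_i)\leftrightarrow X_i\leftrightarrow Y_i$. Lemma 3 therefore gives
$$I(J;Y_i|T_i)\le I(J,T_i;Y_i|G)\le\eta I(T_i;X_i|G)+\eta I(J;X_i|T_i).$$

With $M=(Y^n,\tilde Z^n)$ and $\gamma\le1$, we conclude that
$$\Delta(t)\le\frac\eta{1-\eta}\Big(\gamma\sum_iI(U;X_i|G)+\sum_iI(M;X_i|U,G)\Big). \tag{8}$$

*4) The first sum in (8).* Consider the polynomial
$$g(t)=I(U;G_t)=\sum_{D\subseteq[n]}t^{|D|}(1-t)^{n-|D|}I(U;X_D).$$
Let $D_i$ contain each position other than $i$ independently with probability $t$. Differentiation gives $g'(t)=\sum_i\mathbb E_{D_i}I(U;X_i|X_{D_i})$. Also, $I(U;X_i|G_t)=(1-t)\,\mathbb E_{D_i}I(U;X_i|X_{D_i})$. Hence
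$$\gamma\sum_iI(U;X_i|G)=(1-\beta)g'(t). \tag{9}$$

*5) The second sum in (8).* In Lemma 3, $K_p(y|x)\le q\mu(y)$, and here the measures $\mu$ are determined by $G$. So $I(Y^n;X^n|U,G)\le n\log q$. Given $Y^n$, the sequence $\tilde Z^n$ adds only an independent pattern and, on average, $\lambda n$ input symbols. By (1), $\log q\le\eta\log N$. Therefore
$$I(M;X^n|U,G)\le n\log q+n\lambda\log N\le2n\eta\log N.$$

Let $\psi(t)=\sum_iH(X_i|U,G_t)$, with $\psi(t)=0$ for $t\ge1$. This function is continuous, non-increasing and at most $n\log N$. Apply Lemma 2 with $B=(U,G)$ and $w=\sqrt\eta$. Together, $G$ and $O^n$ reveal each position with probability $t+w-tw\le t+w$. We obtain
$$\sum_iI(M;X_i|U,G)\le\psi(t)-\psi(t+w)+2nw\log N. \tag{10}$$

*6) Choice of $t$.* We have
$$\int_0^{\beta-\eta}g'(t)\,dt\le H(U),\qquad\int_0^{\beta-\eta}\big(\psi(t)-\psi(t+w)\big)\,dt\le\int_0^w\psi(t)\,dt\le nw\log N.$$
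By (8)–(10), $\Delta(t)$ is bounded by a continuous function whose integral over $[0,\beta-\eta]$ is at most
$$\frac\eta{1-\eta}\big((1-\beta)H(U)+3nw\log N\big).$$
At some $t$, this function does not exceed its average. The strategy $\theta_t$ proves Lemma 4, and with it Theorem 2. ∎

## Appendix E: Proof of Theorem 3

Take $\beta=1/(1+\epsilon/4)$ and $h=q^m$, for a large integer $m$. For fixed $m$ and $q\to\infty$,
$$\eta\to\frac1{m-1},\qquad\frac{R_0}{\log N}\to\frac{1-\beta}{m+1}.$$
Thus Theorem 2 applies for large $q$, and $C\ge R_0\ge c\log N$ with $c=(1-\beta)/(2m+2)$.

Inequality (3) can be written as
$$\frac{C^{\rm w}(\alpha\log N)}{R_0}\le\kappa\Big(\alpha+\frac{3\sqrt\eta}{1-\beta}\Big),\qquad\kappa=\frac{(1-\beta)\,\eta\log N}{(1-\eta)(\beta-\eta)R_0}.$$
As $q\to\infty$,
$$\kappa\to\frac{m+1}{(m-2)\big(\beta-\frac1{m-1}\big)},$$
and this limit tends to $1+\epsilon/4$ as $m\to\infty$. We can therefore fix $m$ such that, for all large $q$, both $\kappa\le1+\epsilon/2$ and $3\kappa\sqrt\eta/(1-\beta)\le\epsilon/2$. Then
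$$C^{\rm w}(\alpha\log N)\le(\alpha+\epsilon)R_0\le(\alpha+\epsilon)C\qquad\text{for all }\alpha\in[0,1]. \tag{11}$$
Together with Theorem 1, this also gives the value of the infimum. ∎

## Appendix F: Proof of Theorem 4

Fix $p$, and let $I_0=\min_\theta I(p;W_\theta)$ and $I_1=I(p;V_{\theta^*})$. Take $R,\delta>0$ with $R+I_1+4\delta\le I_0$. Throughout, $n$ is large.

### A. Codebook Generation

Let $\mathbb F$ be a field with $n^2\le|\mathbb F|\le2n^2$. Identify the $\lfloor2^{nR}\rfloor$ messages with distinct vectors $j\in\mathbb F^n$. For each message $j$ and tag $k\in\mathbb F$, draw a family of $L=\lceil2^{n(I_1+\delta)}\rceil$ words $x^n(j,k,l)$ independently from $p^n$. Let $\mathcal L(y^n)$ be the set of triples $(j,k,l)$ whose word has empirical mutual information at least $I_0-\delta$ with $y^n$.

### B. Codebook Properties

For fixed $x^n$ and $s^n$, the joint type of $(x^n,Y^n)$ concentrates around $P_{x^n}(x)W_\theta(y|x)$, where $P_{x^n}$ is the type of $x^n$ and $\theta$ is the conditional type of $s^n$ given $x^n$. By Hoeffding's inequality and uniform continuity, there is a $\delta'>0$ with the following property. A transmitted word whose type is within $\delta'$ of $p$ appears in $\mathcal L(Y^n)$ with probability $1-o(1)$, uniformly in the word and in $s^n$. Call such words typical.

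With probability tending to one, the codebook has three properties.

1. Every family is covering for $V_{\theta^*}$. This follows from Lemma 1 and the union bound.
2. In every family, at most a fraction $2/n$ of the words is atypical. By Hoeffding's inequality, a given family fails with probability at most $e^{-2L/n^2}$.
3. Every $\mathcal L(y^n)$ has fewer than $d$ elements, where $d>\delta^{-1}\log|\mathcal Y|$ is a fixed integer. Indeed, by type counting a word enters a given list with probability at most $(n+1)^{|\mathcal X||\mathcal Y|}2^{-n(I_0-\delta)}$. The expected list size is thus at most $2^{-n\delta}$. By independence of the words, the failure probability is at most $|\mathcal Y|^n2^{-n\delta d}$.

Fix such a codebook.

### C. Error and Leakage Analysis

We use a polynomial tag, as in [17]. Let $U=(a,b)$ be uniform on $\mathbb F^2$, and put $k_U(j)=b+\sum_{i=1}^nj_ia^i$. Alice sends $x^n(j,k_U(j),l)$ with $l$ uniform. Bob keeps the triples $(j',k',l')\in\mathcal L(Y^n)$ with $k'=k_U(j')$, and outputs their message if it is unique.

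Fix $j$ and $f$. Since $b$ is uniform, $a$ is independent of $(k_U(j),X^n,Y^n)$. A triple with $j'\ne j$ is kept only if
$$k'-k_U(j)=\sum_{i=1}^n(j_i'-j_i)a^i,$$
which has probability at most $n/|\mathbb F|\le1/n$. Hence $\hat e\le(d+2)/n+o(1)$.

For each $u$, every message is encoded from a covering family. The leakage through $V_{\theta^*}$ therefore vanishes, and by data processing so does $\hat\ell$. ∎

## Appendix G: Proofs of the Corollaries

*Proof of Corollary 1.* Given $(\Psi,X)$ with $X\sim p$, let the jammer use $K_p$. By Lemma 3,
$$I(\Psi;Y)-I(\Psi;Z)\le(\eta-\beta)I(\Psi;X)\le0.$$
A constant $\Psi$ attains $0$, so $F_1=0$. Lemma 4, with $U$ constant and $J=\Psi$, bounds $F_k$ by the right side of (3) at $r=0$. By Appendix E, this is at most $\epsilon C$. ∎

*Proof of Corollary 2.* On input $x'\in[N]$, let the second channel give both receivers a uniformly chosen $q$-subset $Q$ containing $x'$. In the parallel channel, Eve's output still does not depend on the state, so Theorem 4 applies.

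Send the same uniform symbol $X$ through both channels. Given $Q$, it is uniform on $Q$, and hence $H(X|Z,Q)=(1-\beta)\log q$. For every $\theta$, the sets $Y$ and $Q$ are conditionally independent given $X$. Therefore
$$H(X|Y,Q)\le\log\mathbb E|Y\cap Q|\le\log\Big(1+(q-1)\frac{2h-1}{N-1}\Big)\le\log3.$$
It follows that $I(X;Y,Q)-I(X;Z,Q)\ge R_0$. Finally, Theorem 1 and (11) give $C=C(\log N)\le(1+\epsilon)R_0$, so that $R_0>(1-\epsilon)C$. ∎
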